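\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\Emme}{\bm{\mathcal{M}}}
\newcommand{\Effe}{\bm{\mathcal{F}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eD}{\varepsilon_\Delta}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\textbf{Learning Feedback at the Open-Loop Rate:\\ Performance Boosting under Independent Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance boosting trains the free operator of an Internal Model Control (IMC) scheme on sampled disturbances. Stability holds by design, but the available guarantees on the cost under new disturbances deteriorate with the capacity of the policy class. We show that this dependence can be removed. Consider a known stable nonlinear plant with measured state, any measurable trajectory loss with values in $[0,1]$, disturbances that are independent over time with unknown laws, and a finite set $\cU$ of admissible input sequences. Dynamic programming on $S\ge2$ recombined samples gives a stabilizing controller whose expected cost exceeds the optimum $J^\star$ over \emph{all} admissible causal controllers by at most $6\sqrt{J^\star H/S}+9H/S$, where $H=\ln|\cU|$. This is the classical rate for selecting one open-loop sequence. It involves neither the state dimension nor any regularity of the dynamics, and it is minimax optimal up to a constant for inputs in a finite alphabet. Quantization extends the upper bound to norm-bounded continuous inputs when the loss is Lipschitz in the input. No such bound holds for general dependent disturbances. For contracting plants with Lipschitz stage costs, finitely many input values and bounded i.i.d.\ disturbances, we also show that $N$ disturbance values give an excess average cost of order $\ln N/\sqrt N$ plus the model error, over every horizon $T\ge\sqrt N$ and in every state dimension. The results concern data, and no claim of computational efficiency is made.
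\end{abstract}

\section{Introduction}

Many control systems are first stabilized by a simple regulator and then expected to do more, such as avoiding obstacles, respecting safety margins, or completing tasks in a given order. These requirements lead to nonconvex losses that depend on the whole trajectory. The law of the disturbances is seldom known, so the design has to rely on recorded samples.

Furieri, Galimberti and Ferrari-Trecate \cite{furieri} settled the stability side of this \emph{performance-boosting} problem. For a stable nonlinear plant with measured state, they showed that the stability-preserving controllers are exactly the IMC controllers \cite{economou} that feed the reconstructed disturbance to a stable operator $\Emme$. They train $\Emme$, represented by a recurrent equilibrium network \cite{revay}, by minimizing the average loss over sampled disturbance sequences. They leave open how the result generalizes to new disturbances, to uncertain models and to longer time frames, and how much model error degrades the optimal performance.

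This paper addresses the following question: how many disturbance samples are needed to compete with the best of all stabilizing controllers? The parametrization of \cite{furieri} is valuable because it excludes no controller, so an answer should not restrict the policy class either.

One line of work controls generalization through the capacity of the class. Policy search on fixed noise scenarios was analyzed in this way in \cite{ng}. For performance boosting, the closest results are the PAC-Bayesian bounds of \cite{boroujeni}, and related certificates appear in \cite{luo,herceg}. These bounds charge for the divergence between the learned distribution over controllers and a prior. Section~\ref{sec:relation} shows that this divergence can be arbitrarily large for every near-optimal choice, even with a single binary decision.

A second line replaces each disturbance law by its empirical distribution and applies dynamic programming. This is the sample average approximation of multistage stochastic programming \cite{shapiro}, and it is related to sparse sampling \cite{kearns} and to model-based reinforcement learning \cite{azar,li}. Those analyses bound the sampling error of each stage separately, through a union bound over states or decisions. For trajectory losses the state is the entire history. The logarithm of the number of histories then grows with the horizon, and it is paid again at every stage. Other bounds for product distributions \cite{guo} and for exogenous inputs \cite{sinclair,wan} depend on the size of the disturbance alphabet or on special structure of the problem.

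\subsection{Contributions}

After stating the problem in Section~\ref{sec:problem}, we prove the main result in Section~\ref{sec:main}. For a known plant, a bounded loss, independent disturbances and finitely many input sequences, the standard empirical recursion competes with all causal controllers at the rate of open-loop selection. The algorithm is classical, and our contribution is the guarantee. Its proof rests on one observation: along a \emph{fixed} pair of disturbance and input sequences, the sampling errors of successive stages generate a supermartingale in \emph{reverse} time. A single union bound over input sequences then covers every feedback policy. We give a matching lower bound for finite input alphabets and show that independence cannot simply be dropped.

Section~\ref{sec:long} turns to long time frames and uncertain models. For contracting plants with Lipschitz stage costs, finitely many input values and bounded i.i.d.\ disturbances, one trained controller is near-optimal over all long horizons. The benchmark is a controller that knows both the true plant and the disturbance law. The bound is independent of the state dimension. Its dependence on the sample size (up to a logarithm) and on the model error cannot be improved in general. With an exact model, it also yields regret of order $\sqrt T\ln T$ without prior data. Section~\ref{sec:computation} discusses computation.

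\subsection{Notation}

\textbf{Signals and operators:} Bold letters denote sequences and operators, and $x_{t:0}=(x_0,\ldots,x_t)$. The set $\mathcal L_p$ consists of the causal operators that map $\ell_p$ into $\ell_p$. The symbol $|\cdot|$ denotes the norm of a vector or the cardinality of a set.

\textbf{Probability:} All sets and maps are Borel measurable, and ties in a minimization are broken by a fixed order. We write $\mathrm{KL}$ for the Kullback--Leibler divergence, $W_1$ for the Wasserstein distance of order one, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. The letter $C$ denotes universal constants.

\section{Performance Boosting from Sampled Disturbances}
\label{sec:problem}

As in \cite{furieri}, the plant is
\begin{equation}\label{eq:plant}
x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad t=0,1,\ldots,
\end{equation}
with $x_t,w_t\in\R^n$, $u_t\in\R^m$ and $f_0=0$. Its transition operator $\Effe:(\mathbf u,\mathbf w)\mapsto\mathbf x$ belongs to $\mathcal L_p$. The IMC controller with causal operator $\Emme$ is
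\begin{equation}\label{eq:imc}
\widehat w_t=x_t-f_t(x_{t-1:0},u_{t-1:0}),\qquad u_t=\mathcal M_t(\widehat w_{t:0}).
\end{equation}
With an exact model, $\widehat w_t=w_t$. By \cite[Theorem~1]{furieri}, the closed-loop map $\mathbf w\mapsto(\mathbf x,\mathbf u)$ is in $\mathcal L_p$ whenever $\Emme\in\mathcal L_p$, and every stabilizing controller has this form.

Performance is measured by a loss $L(x_{T:0},u_{T:0})$. For given inputs, \eqref{eq:plant} is a bijection between $w_{T:0}$ and $x_{T:0}$. We may therefore write the loss as $c(w,u)$, where $w=w_{T:0}$ and $u=u_{T:0}$, and every function $c$ arises from some $L$.

\begin{assumption}\label{as:main}
The loss takes values in $[0,1]$. The disturbances $w_0,\ldots,w_T$ are independent, with unknown laws $\cD_0,\ldots,\cD_T$. The input sequence must belong to a nonempty finite set $\cU\subset\R^{m(T+1)}$.
\end{assumption}

We put $H=\ln|\cU|$. If each input ranges over an alphabet $\cA$, then $H=(T+1)\ln|\cA|$. An operator $\Emme\in\mathcal L_p$ is \emph{admissible} if its first $T+1$ outputs, written $\Emme(w)$, lie in $\cU$ for every $w$. Define
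\[
J(\Emme)=\E_w\,c(w,\Emme(w)),\qquad J^\star=\inf_{\Emme\text{ admissible}}J(\Emme).
\]
Any causal map into $\cU$ becomes admissible when it is continued by zero after time $T$. Hence $J^\star$ is also the optimum over all causal controllers with inputs in $\cU$.

\begin{problem}[Learning to boost]\label{prob}
Given the plant, the loss, and $S$ independent sequences $w^1,\ldots,w^S$ with law $\cD_0\otimes\cdots\otimes\cD_T$, find an admissible $\Emme$ for which $J(\Emme)-J^\star$ is small.
\end{problem}

Throughout, $\E_w$ refers to a new disturbance sequence, independent of the data.

\section{Learning over All Causal Controllers}
\label{sec:main}

The training problem in \cite{furieri} is
\begin{equation}\label{eq:erm}
\min_{\Emme}\ \frac1S\sum_{s=1}^S c(w^s,\Emme(w^s)).
\end{equation}
A rich operator can recognize the index $s$ from the first entries of $w^s$ and then act on the memorized future. We instead \emph{recombine} the data, drawing a separate sample index at each time.

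Let $\xi_t=(w_0,u_0,\ldots,w_{t-1},u_{t-1})$ denote a history, with $\xi_0$ empty. Let $\cU(\xi_t)$ be the set of inputs $u_t$ for which $u_{t:0}$ is the beginning of a sequence in $\cU$. Starting from $V_{T+1}(\xi_{T+1})=c(w,u)$, define for $t=T,\ldots,0$
\begin{equation}\label{eq:dp}
Q_t(\xi_t,w_t)=\min_{u_t\in\cU(\xi_t)}V_{t+1}(\xi_t,w_t,u_t),\qquad
V_t(\xi_t)=\frac1S\sum_{s=1}^S Q_t(\xi_t,w_t^s).
\end{equation}
These functions take values in $[0,1]$. They are defined for all past disturbances, including values absent from the data. The number $V_0$ is the training value.

The learned operator $\widehat\Emme$ applies the minimizer in \eqref{eq:dp} at the history that actually occurred, and outputs zero after time $T$. For any admissible $\Emme$, define the \emph{planning error}
\[
\zeta(\Emme)=\E_w\sum_{t=0}^T\big[V_{t+1}(\xi_{t+1})-Q_t(\xi_t,w_t)\big],\qquad u=\Emme(w).
\]
Each summand is nonnegative, and $\zeta(\widehat\Emme)=0$.

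\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold, with $S\ge2$ and $\delta\in(0,1)$.
\begin{enumerate}
\item For each fixed $\eta\in(0,1]$, with probability at least $1-\delta$ over the data, all admissible $\Emme$ satisfy
\begin{equation}\label{eq:certificate}
J(\Emme)\le(1+\eta)V_0+2\zeta(\Emme)+\frac{9\,(H+\ln(1/\delta))}{\eta S}.
\end{equation}
\item Let $\kappa=(H+\ln(2/\delta))/S$. With probability at least $1-\delta$, all admissible $\Emme$ satisfy
\begin{equation}\label{eq:excess}
J(\Emme)\le J^\star+12\sqrt{J^\star\kappa}+11\kappa+2\zeta(\Emme).
\end{equation}
\item The controller \eqref{eq:imc} with $\Emme=\widehat\Emme$ is $\ell_p$-stabilizing for every data set, and
\begin{equation}\label{eq:mean}
\E\,J(\widehat\Emme)\le J^\star+6\sqrt{\frac{J^\star H}{S}}+\frac{9H}{S}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof measures values through the concave function
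\[
\varphi(y)=y+\eta\,y(1-y),\qquad y\in[0,1].
\]
It maps $[0,1]$ into itself and satisfies $y\le\varphi(y)\le(1+\eta)y$ and $0\le\varphi'\le2$. The next lemma shows that its curvature absorbs the sampling variance of one stage, leaving no remainder to accumulate over time.

\begin{lemma}\label{lem:one}
Let $X_1,\ldots,X_S$ be i.i.d.\ in $[0,1]$, with $S\ge2$ and sample mean $\bar X$. For $\eta\in(0,1]$ and $\lambda=\eta S/9$,
\[
\E\exp\big(\lambda[\E\varphi(X_1)-\varphi(\bar X)]\big)\le1.
\]
\end{lemma}

\begin{proof}
Put $k=\lfloor S/2\rfloor\ge S/3$, $\beta=\lambda/k\le\eta/3$ and $Y=\varphi((X_1+X_2)/2)$. The mean $\bar X$ is the average, over all permutations of the sample, of the mean of the first $2k$ entries. Since $e^{-\lambda\varphi}$ is convex, replacing $\bar X$ by the mean of $2k$ entries can only increase $\E e^{-\lambda\varphi(\bar X)}$. Grouping these entries in pairs and using the concavity of $\varphi$ gives
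\[
\E e^{-\lambda\varphi(\bar X)}\le\big(\E e^{-\beta Y}\big)^k.
\]
Let $\sigma^2=\operatorname{Var}X_1$. Since $\varphi$ is quadratic, $\E Y=\E\varphi(X_1)+\eta\sigma^2/2$. Since it is $2$-Lipschitz, $\operatorname{Var}Y\le2\sigma^2$. The inequality $e^z\le1+z+\frac34z^2$, valid for $z\le1$, applies to $z=-\beta(Y-\E Y)$ and yields
\[
\E e^{\beta[\E\varphi(X_1)-Y]}\le\exp\big(-\tfrac12\beta\eta\sigma^2+\tfrac32\beta^2\sigma^2\big)\le1.
\]
Taking the $k$-th power proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\eta\in(0,1]$ and let $\lambda=\eta S/9$. Write $Z_t=(w_t^1,\ldots,w_t^S)$ for the data at time $t$. The blocks $Z_0,\ldots,Z_T$ are independent, and the function $Q_t$ depends on the data only through $Z_{t+1},\ldots,Z_T$.

\emph{Step 1: one fixed path.} Fix any $w$ and any $u\in\cU$, and let $\xi_t$ be the corresponding histories. Define
\[
e_t(w,u)=\int\varphi\big(Q_t(\xi_t,v)\big)\,\cD_t(dv)-\varphi\big(V_t(\xi_t)\big),\qquad
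\mathcal E(w,u)=\sum_{t=0}^Te_t(w,u).
\]
The variable $e_t$ depends only on $Z_t,\ldots,Z_T$. Given $Z_{t+1},\ldots,Z_T$, the numbers $Q_t(\xi_t,w_t^s)$, $s=1,\ldots,S$, are i.i.d.\ in $[0,1]$ with sample mean $V_t(\xi_t)$. Lemma~\ref{lem:one} gives
\[
\E\big[e^{\lambda e_t}\,\big|\,Z_{t+1},\ldots,Z_T\big]\le1.
\]
Integrating $\prod_te^{\lambda e_t}$ first over $Z_0$, then over $Z_1$, and so on, we obtain $\E e^{\lambda\mathcal E(w,u)}\le1$.

\emph{Step 2: all input sequences.} The quantity
\[
\Xi=\E_w\sum_{u\in\cU}e^{\lambda\mathcal E(w,u)}
\]
is a function of the data. By Step~1 and Tonelli's theorem, $\E\,\Xi\le e^H$. For every data set and every admissible $\Emme$, Jensen's inequality gives
\begin{equation}\label{eq:union}
\E_w\,\mathcal E(w,\Emme(w))\le\frac1\lambda\ln\E_we^{\lambda\mathcal E(w,\Emme(w))}\le\frac{\ln\Xi}{\lambda}.
\end{equation}

\emph{Step 3: the closed loop.} Fix the data and an admissible $\Emme$, and let $u=\Emme(w)$. Telescoping,
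\begin{align*}
\varphi(c(w,u))-\varphi(V_0)
={}&\sum_{t=0}^T\big[\varphi(V_{t+1}(\xi_{t+1}))-\varphi(Q_t(\xi_t,w_t))\big]\\
&+\sum_{t=0}^T\Big[\varphi(Q_t(\xi_t,w_t))-\int\varphi(Q_t(\xi_t,v))\,\cD_t(dv)\Big]+\mathcal E(w,u).
\end{align*}
The first sum has expectation at most $2\zeta(\Emme)$. By causality, $\xi_t$ is a function of $w_{t-1:0}$ and is therefore independent of $w_t$. Hence the second sum has expectation zero. Using \eqref{eq:union} and the bounds on $\varphi$,
\begin{equation}\label{eq:master}
J(\Emme)\le(1+\eta)V_0+2\zeta(\Emme)+\frac{9\ln\Xi}{\eta S}.
\end{equation}
By Markov's inequality, $\ln\Xi\le H+\ln(1/\delta)$ with probability at least $1-\delta$. This proves~1).

\emph{Step 4: the training value.} Fix an admissible $\Emme^\circ$ that does not depend on the data. Backward induction in \eqref{eq:dp} shows that $V_0$ is at most the average of $c(v,\Emme^\circ(v))$ over the $S^{T+1}$ recombined sequences $v=(w_0^{s_0},\ldots,w_T^{s_T})$.

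For fixed shifts $r_0,\ldots,r_T$, with sample indices taken modulo $S$, the $S$ sequences $(w_t^{s+r_t})_{t=0}^T$ are independent and have the true law. The recombined average is the mean, over all shifts, of the corresponding sample averages. Each of these averages $S$ i.i.d.\ variables in $[0,1]$ with expectation $J(\Emme^\circ)$. It follows that $\E V_0\le J(\Emme^\circ)$ and, by convexity,
\[
\E e^{\eta SV_0}\le\big(1+(e^\eta-1)J(\Emme^\circ)\big)^S\le e^{\eta(1+\eta)SJ(\Emme^\circ)}.
\]
We take the infimum over $\Emme^\circ$. Then $\E V_0\le J^\star$ and, with probability at least $1-\delta/2$,
\[
V_0\le(1+\eta)J^\star+\frac{\ln(2/\delta)}{\eta S}.
\]
Combining this with 1) at confidence $1-\delta/2$ gives
\[
J(\Emme)\le J^\star+3\eta J^\star+11\kappa/\eta+2\zeta(\Emme).
\]
The deterministic choice $\eta=\min\{1,\sqrt{11\kappa/(3J^\star)}\}$, with $\eta=1$ if $J^\star=0$, proves~2).

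Finally, $\E\ln\Xi\le H$, so \eqref{eq:master} gives $\E J(\widehat\Emme)\le(1+\eta)J^\star+9H/(\eta S)$. Taking the infimum over $\eta\in(0,1]$ yields \eqref{eq:mean}. The output of $\widehat\Emme$ vanishes after time $T$, so $\widehat\Emme\in\mathcal L_p$ and the closed loop is stable.
\end{proof}

Up to constants, \eqref{eq:mean} is the familiar bound for choosing the best of $|\cU|$ fixed decisions from $S$ samples \cite{devroye}. Here the comparison is with all causal maps into $\cU$, of which there may be uncountably many. The laws $\cD_t$ need not be learnable in total variation, and the closed loop may be discontinuous or chaotic over the horizon.

Statement 1) is a certificate that requires no validation data. For instance, let $c$ indicate the violation of a safety or temporal logic specification. Taking $\eta=1$ shows that, with confidence $1-\delta$, a training value $V_0=0$ implies that $\widehat\Emme$ violates the specification with probability at most
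\[
9\,(H+\ln(1/\delta))/S.
\]
This is a guarantee of the kind used in the scenario approach \cite{calafiore}, with recourse at every stage and no prescribed decision rule.

\begin{remark}[Origin of the ingredients]
The independence of $Q_t$ and $Z_t$ is standard in finite-horizon analyses. The function $\varphi$ plays the role of the total variance argument of \cite{azar}. Averaging over permutations and shifts is due to Hoeffding \cite{hoeffding}. The point of Steps 1 and 2 is their order: the errors of all stages are added before the union bound is taken, and the new disturbance is integrated out, so it never has to be covered.
\end{remark}

\subsection{Continuous inputs and gain-bounded operators}

Let $d=m(T+1)$, and let $\|u\|_p$ be the entrywise $p$-norm on $\R^d$, with $1\le p<\infty$. Denote by $J_B$ the optimal cost over causal operators with $\|u\|_p\le B$ almost surely. If $\|w\|_p\le B/\gamma$ almost surely, these include all operators of $\mathcal L_p$-gain at most $\gamma$.

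\begin{corollary}\label{cor:cont}
Let the disturbances be independent, let $c$ take values in $[0,1]$, and suppose that $|c(w,u)-c(w,u')|\le\Lambda\|u-u'\|_\infty$ with $\Lambda>0$. Given $\varepsilon\in(0,1)$, put $\nu=\varepsilon/(2\Lambda)$ and $\cU=\{u\in\nu\mathbb Z^d:\|u\|_p\le B\}$. Then $J(\widehat\Emme)\le J_B+\varepsilon$ with probability at least $1-\delta$, provided that
\[
S\ge\frac C{\varepsilon^2}\left(\min\left\{d\ln\Big(1+\frac{4\Lambda B}\varepsilon\Big),\ \Big(\frac{2\Lambda B}\varepsilon\Big)^p\ln(2d+1)\right\}+\ln\frac2\delta\right).
\]
\end{corollary}

\begin{proof}
Take an operator with $\|u\|_p\le B$ almost surely. Round each output entry toward zero to a multiple of $\nu$, and switch to zero if the budget $B$ is about to be exceeded, which happens with probability zero. The result is causal and takes values in $\cU$, so $J^\star\le J_B+\varepsilon/2$.

Counting entry by entry gives $|\cU|\le(1+2B/\nu)^d$. Moreover, the integer vector $z=u/\nu$ satisfies $\|z\|_1\le\|z\|_p^p\le(B/\nu)^p$. It is thus a sum of $\lfloor(B/\nu)^p\rfloor$ vectors, each zero or a signed coordinate vector, so $H\le(B/\nu)^p\ln(2d+1)$. Apply \eqref{eq:excess} with $J^\star\le1$.
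\end{proof}

For fixed $\Lambda$, $B$ and $\varepsilon$, the horizon and the number of actuators enter only through a logarithm.

\subsection{Optimality of the rate}

The lower bound uses Assouad's method in the form that is standard for classification \cite{devroye}. For $\theta\in\{-1,1\}^d$ and $q,a\in(0,1]$, let $P_\theta$ be the law on the integers given by
\[
P_\theta(0)=1-q,\qquad P_\theta(\pm j)=\frac{q\,(1\pm a\theta_j)}{2d},\quad j=1,\ldots,d.
\]

\begin{lemma}\label{lem:assouad}
Let $\theta$ be uniformly distributed. If $Nqa^2\le d/8$, then every estimate of $\theta$ from $N$ independent samples of $P_\theta$ has an expected fraction of wrong signs of at least $1/4$.
\end{lemma}

\begin{proof}
If $\theta$ and $\theta'$ differ in one coordinate, the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is $1-\frac qd(1-\sqrt{1-a^2})\ge1-qa^2/d$. For $N$ samples it is at least $7/8$, so the total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. Every test between the two laws therefore has average error at least $1/4$. Average over all such pairs.
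\end{proof}

\begin{theorem}\label{th:lower}
Fix any plant \eqref{eq:plant}, a horizon $T\ge1$, and $\cU=\cA^{T+1}$ with $2\le|\cA|<\infty$. There is a loss with values in $\{0,1\}$ with the following property. For every $S\ge1$, every $\bar J\in[0,1]$ and every possibly randomized rule for Problem~\ref{prob}, there is an i.i.d.\ disturbance law with $J^\star\le\bar J$ under which the returned operator satisfies
\[
\E\,J(\Emme)-J^\star\ge\frac1{2000}\min\left\{1,\ \sqrt{\frac{\bar JH}S}+\frac HS\right\}.
\]
For this law, $J^\star$ is attained by an open-loop sequence.
\end{theorem}

\begin{proof}
Put $k=\lfloor(T+1)/2\rfloor$ and $d=\lfloor k\log_2|\cA|\rfloor$. Then $d\ge H/(6\ln2)\ge H/5$. Fix a surjection from $\cA^k$ onto $\{-1,1\}^d$, and let $b$ be the image of $u_{k-1:0}$. We identify integers with multiples of the first coordinate vector of $\R^n$. The loss is one if the first nonzero term among $w_k,\ldots,w_T$ equals $-b_jj$ for some $j\in\{1,\ldots,d\}$, and it is zero otherwise.

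Let the disturbances be i.i.d.\ with law $P_\theta$, where $q=r/(T+1)$ and $r\in(0,1]$. The probability $\pi$ that some term among $w_k,\ldots,w_T$ is nonzero satisfies $r/3\le1-e^{-r/2}\le\pi\le r$. By causality, $b$ is independent of these terms, and so
\[
J(\Emme)=\pi\Big(\frac{1-a}2+\frac ad\,\E_w\,|\{j:b_j\ne\theta_j\}|\Big).
\]
The optimum $J^\star=\pi(1-a)/2$ is attained by any fixed sequence with $b=\theta$.

The vector $b$ is computed from at most $(S+1)(T+1)$ samples of $P_\theta$. Put $\chi=H/(80S)$. If $ra^2\le\chi$, then $(S+1)(T+1)qa^2\le H/40\le d/8$. By Lemma~\ref{lem:assouad}, the expected excess cost is then at least $ra/12$ for some $\theta$.

If $\bar J\le\chi$, choose $a=1$ and $r=\min\{1,\chi\}$. Otherwise choose $r=\bar J$ and $a=\sqrt{\chi/\bar J}$. In both cases $J^\star\le\bar J$ and $ra=\min\{1,\max\{\chi,\sqrt{\chi\bar J}\}\}$. The claim follows from $\max\{\chi,\sqrt{\chi\bar J}\}\ge\frac1{160}(H/S+\sqrt{\bar JH/S})$.
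\end{proof}

For inputs in a finite alphabet, Theorems~\ref{th:main} and~\ref{th:lower} thus determine the minimax excess cost up to a universal constant, jointly in the horizon, the alphabet size, the sample size and the level $\bar J$.

\subsection{Relationship with capacity bounds and the role of independence}
\label{sec:relation}

The two examples below differ only in what $w_1$ contains. The first separates Theorem~\ref{th:main} from bounds that charge for the divergence from a data-independent prior over controllers. The second shows that the theorem fails for general dependent disturbances.

\begin{proposition}\label{prop:separation}
Let $T=1$, $\cU=\{-1,1\}^2$ and $d\ge1$.
\begin{enumerate}
\item There are a $\{0,1\}$-valued loss and a family of independent disturbance laws for which $J(\widehat\Emme)=0$ almost surely, while \eqref{eq:erm} has a minimizer of cost at least $1-S/d$. Moreover, for every distribution $\Pi$ over admissible operators, there is a law in the family under which every distribution $\Pi'$ of average cost at most $1/4$ satisfies $\mathrm{KL}(\Pi'\|\Pi)\ge d/8$.
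\item There are a $\{0,1\}$-valued loss and a family of dependent disturbance laws with $J^\star=0$ such that every learning rule has expected cost at least $(1-S/d)/2$ under one of them.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, $w_0$ is uniform on $\{1,\ldots,d\}$ and the laws are indexed by $\theta\in\{-1,1\}^d$.

For 1), let $w_1$ be a deterministic integer that encodes $\theta$. The loss is one when $u_0$ differs from entry $w_0$ of the vector encoded by $w_1$. Recursion \eqref{eq:dp} returns $u_0=\theta_{w_0}$, which has zero cost. An operator that is right on the sampled values of $w_0$ and wrong on all others minimizes \eqref{eq:erm}.

Now let $\theta$ be uniform. For a fixed operator, the cost $J_\theta$ is an average of $d$ independent fair bits, so $\E_\theta e^{d(1/2-J_\theta)}\le e^{d/8}$. Hence $\E_\Pi e^{d(1/2-J_\theta)}\le e^{d/8}$ for some $\theta$. The variational formula for the divergence gives
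\[
\mathrm{KL}(\Pi'\|\Pi)\ge d\,(1/2-\E_{\Pi'}J_\theta)-d/8\ge d/8.
\]

For 2), let $w_1=\theta_{w_0}$, and let the loss be one when $u_0\ne w_1$. With probability at least $1-S/d$, the new $w_0$ does not occur in the data. For uniform $\theta$, any rule then errs with probability $1/2$.
\end{proof}

\section{Beyond the Training Horizon: Long Time Frames and Model Mismatch}
\label{sec:long}

By Theorem~\ref{th:lower}, general losses require more data as the horizon grows. We now show that this growth disappears for stage costs on plants that forget their past. We also allow the model to be wrong. The true plant is
\begin{equation}\label{eq:true}
x_t=f(x_{t-1},u_{t-1})+\Delta_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad t\ge1,
\end{equation}
where only $f$ is known. A causal controller $\mathbf K$ with inputs in $\cA$ has average cost
\[
J_T(\mathbf K)=\frac1T\,\E_w\sum_{t=0}^{T-1}l(x_t,u_t).
\]
Let $J_T^\star$ be the infimum over all such controllers, including those designed with knowledge of $\bm\Delta$ and of the disturbance law.

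\begin{assumption}\label{as:long}
Let $|\cdot|$ be any norm on $\R^n$, and let $2\le|\cA|<\infty$.
\begin{enumerate}
\item For each $u\in\cA$, the map $f(\cdot,u)$ is $\rho$-Lipschitz with $\rho<1$, and $l(\cdot,u)$ is $1$-Lipschitz.
\item The disturbances $w_1,w_2,\ldots$ are i.i.d.\ with law $\cD$ on a set $\cW$. There is a set $\cX$ of diameter at most one with $x_0\in\cX$ and $f(\cX,\cA)+\cW\subseteq\cX$.
\item The bound $|\Delta_t|\le\eD$ holds along all trajectories with inputs in $\cA$ and disturbances in $\cW$.
\item The data $z_1,\ldots,z_N$, with $N\ge3$, are i.i.d.\ and independent of $\mathbf w$. Their law $\cD'$ is supported in $\cW$ and satisfies $W_1(\cD,\cD')\le\eD$.
\end{enumerate}
\end{assumption}

We write $\tau=1/(1-\rho)$. The unit diameter and the unit Lipschitz constant are normalizations. Item 4) allows the data to be residuals computed with the imperfect model in independent, identical experiments.

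\subsection{One controller for all horizons}

Set
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{1,\ \ln N\,\sqrt{\tau\ln|\cA|/N}\Big\}
\end{equation}
and consider the discounted, stationary version of \eqref{eq:dp},
\begin{equation}\label{eq:bellman}
V(x)=\min_{u\in\cA}\Big\{l(x,u)+\frac{1-\alpha}N\sum_{i=1}^NV\big(f(x,u)+z_i\big)\Big\}.
\end{equation}
The right-hand side preserves $\tau$-Lipschitz functions, because $1+\rho\tau=\tau$. It is a contraction in the supremum norm on each of the bounded invariant sets $\{x:\operatorname{dist}(x,\cX)\le r\}$. Thus \eqref{eq:bellman} has a unique $\tau$-Lipschitz solution.

Let $\widehat{\mathbf K}$ apply the minimizer in \eqref{eq:bellman} at the measured state. Its inputs are bounded, so its IMC operator lies in $\mathcal L_\infty$, and it preserves the $\ell_\infty$-stability of the true plant for every data set.

\begin{theorem}\label{th:long}
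Under Assumption~\ref{as:long}, there is a nonnegative function $R$ of the data with
\[
\E R\le C\,\tau^{3/2}\ln N\,\sqrt{\frac{\ln|\cA|}N}
\]
such that, simultaneously for all $T\ge1$, all $x_0\in\cX$ and all mismatches allowed by the assumption,
\begin{equation}\label{eq:long}
J_T(\widehat{\mathbf K})-J_T^\star\le R+12\tau^2\eD+\frac{6\tau^2\ln N}T.
\end{equation}
\end{theorem}

The same data are now used at every stage, so the reverse-time argument no longer applies. It is replaced by a moment bound, proved in the Appendix, for the sampling error
\[
e(y)=\int V(y+z)\,\cD'(dz)-\frac1N\sum_{i=1}^NV(y+z_i).
\]
The function $e$ is $2\tau$-Lipschitz. It is bounded by $\tau$ in absolute value, since $\cW$ has diameter at most one.

\begin{lemma}\label{lem:moment}
Let $q=3\tau\ln N\ln|\cA|$. For each fixed $y\in f(\cX,\cA)$, one has $\|e(y)\|_{L^q}\le C\tau\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:long}]
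Fix $x^\circ\in\cX$ and put $k=\lceil\tau\ln N\rceil$. Then $\rho^k\le1/N$ and $k+1\le3\tau\ln N$. Fix the data, consider any causal controller on the plant \eqref{eq:true}, and write $y_t=f(x_t,u_t)$.

The nominal trajectory with the same initial state, inputs and disturbances stays in $\cX$. It differs from $x_t$ by at most $\tau\eD$. Hence
\begin{equation}\label{eq:near}
|x_t-x|\le1+\tau\eD\qquad\text{for all }x\in\cX.
\end{equation}

\emph{Step 1: the sampling error along the trajectory.} For $v\in\cW^k$ and $a\in\cA^{k+1}$, run the nominal model for $k$ steps from $x^\circ$, with disturbances $v$ and the first $k$ inputs of $a$. Let $Y(v,a)\in f(\cX,\cA)$ be the value of $f$ at the final state and the last input. Define
\[
G=\int\max_{a\in\cA^{k+1}}|e(Y(v,a))|\ \cD^{\otimes k}(dv).
\]
This quantity does not depend on the controller, on $T$, on $x_0$ or on $\bm\Delta$. Bound the maximum by the $q$-norm over $a$. Since $|\cA|^{(k+1)/q}\le3$, Lemma~\ref{lem:moment} gives $\E G\le C\tau\alpha$.

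For $t\ge k$, contraction and \eqref{eq:near} give
\[
|y_t-Y(w_{t:t-k+1},u_{t:t-k})|\le\rho^k(1+\tau\eD)+(1-\rho^k)\tau\eD\le\frac1N+\tau\eD.
\]
Using $|e|\le\tau$ for the first $k$ times, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=0}^{T-1}\E_w|e(y_t)|\le\frac{k\tau}T+G+\frac{2\tau}N+2\tau^2\eD.
\end{equation}

\emph{Step 2: telescoping.} The mismatch $\Delta_{t+1}$ is determined by the history up to time $t$. Since $V$ is $\tau$-Lipschitz and $W_1(\cD,\cD')\le\eD$,
\[
\Big|\E_w\big[V(x_{t+1})\,\big|\,w_{t:1}\big]-\frac1N\sum_{i=1}^NV(y_t+z_i)\Big|\le|e(y_t)|+2\tau\eD.
\]
By \eqref{eq:bellman},
\[
l(x_t,u_t)\ge V(x_t)-\frac{1-\alpha}N\sum_{i=1}^NV(y_t+z_i),
\]
with equality under $\widehat{\mathbf K}$. Furthermore,
\[
\frac1T\sum_{t=0}^{T-1}\big[V(x_t)-(1-\alpha)V(x_{t+1})\big]=\frac\alpha T\sum_{t=1}^TV(x_t)+\frac{V(x_0)-V(x_T)}T.
\]
By \eqref{eq:near}, this differs from $\alpha V(x^\circ)$ by at most $(\alpha+1/T)\tau(1+\tau\eD)$.

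Combining these estimates with \eqref{eq:avg}, every controller satisfies $J_T(\mathbf K)\ge\alpha V(x^\circ)-\Gamma$, while $J_T(\widehat{\mathbf K})\le\alpha V(x^\circ)+\Gamma$, where
\[
\Gamma=G+\tau\alpha+\frac{2\tau}N+6\tau^2\eD+\frac{(k+1)\tau}T.
\]
This proves \eqref{eq:long} with $R=2(G+\tau\alpha+2\tau/N)$. Since $1/N\le\alpha$, we have $\E R\le C\tau\alpha$.
\end{proof}

The linear term in $\eD$ follows the usual perturbation argument for Lipschitz decision processes; see \cite{zhou}, which also studies the estimation of disturbance laws. The statistical term avoids any covering of the state space, because only the last $k+1$ inputs enter the union bound. Both terms are needed, even for controllers that keep learning during operation.

\begin{proposition}\label{prop:longlower}
Consider any rule that maps the data to a causal controller, and let $T\ge2$.
\begin{enumerate}
\item If $|\cA|=2^d$ and $T\le N$, there is an instance of Assumption~\ref{as:long} with $\rho=\eD=0$ on which the expected excess cost is at least $\frac18\min\{1,\sqrt{d/(16N)}\}$.
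\item For each $\eD>0$, there is an instance with $\rho=0$ and zero disturbances on which the expected excess cost is at least $\eD/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1), use the maximum norm on $\R^d\times\R^{2d}$, with $\cA=\{0,1\}^d$, $f(x,u)=(u,0)$, $\cX=\{0,1\}^{3d}$ and $x_0=0$. The disturbance has law $P_\theta$ with $q=1$ and $a=\min\{1,\sqrt{d/(16N)}\}$. Its values $\pm j$ are represented by the coordinate vectors of $\R^{2d}$.

On $\cX$, let the stage cost be one when the second block represents $\pm j$ and this sign differs from $2x_j-1$, and zero otherwise. Distinct points of $\cX$ are at distance one, so this function has a $1$-Lipschitz extension. The input $u_{t-1}$ is chosen from at most $2N$ samples and is independent of $w_t$. By Lemma~\ref{lem:assouad}, each stage $t\ge1$ has excess cost at least $a/4$ on average over $\theta$. These stages make up at least half of the horizon.

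For 2), take a scalar plant with $f=0$, $\cX=\cW=\{0\}$, $\cA=\{-1,1\}$ and $l(x,u)=x$. Let $\Delta_t=\eD s_tu_{t-1}$ with signs $s_t$. A controller that knows the signs pays $-\eD$ at every stage $t\ge1$. A controller designed without them pays zero on average over independent uniform signs.
\end{proof}

Thus the quadratic dependence on model error found in linear-quadratic control \cite{mania} does not extend to this class. We do not claim that the powers of $\tau$ in Theorem~\ref{th:long} are sharp.

\subsection{Learning during operation}

With an exact model, \eqref{eq:imc} supplies a new disturbance sample at every step. Consider the controller $\mathbf K^{\rm on}$ that minimizes $l(x_t,\cdot)$ for $t<4$. For $N=4,8,16,\ldots$ and $N\le t<2N$, it applies the controller $\widehat{\mathbf K}$ built from $w_1,\ldots,w_N$.

\begin{corollary}\label{cor:online}
Under items 1) and 2) of Assumption~\ref{as:long}, with $\bm\Delta=0$, for all $T\ge2$,
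\[
T\big(J_T(\mathbf K^{\rm on})-J_T^\star\big)\le C\Big(\tau^{3/2}\ln T\sqrt{T\ln|\cA|}+\tau^2\ln^2T\Big).
\]
\end{corollary}

\begin{proof}
Let $v_s(x)$ be the optimal total expected cost over $s$ steps from $x$, and let $\underline v_s=\inf_{\cX}v_s$. By induction, $v_s$ is $\tau$-Lipschitz, so $v_s\le\underline v_s+\tau$ on $\cX$.

On an epoch that starts at time $N$ and has length $s\le N$, every controller pays at least $\underline v_s$ in expectation. The bound \eqref{eq:long} is uniform in the initial state, so it applies although $x_N$ depends on the data. Hence $\mathbf K^{\rm on}$ pays at most $\underline v_s+\tau+N\,\E R+6\tau^2\ln N$. During the first four steps, it pays at most one unit per step more than any other controller. Summing over the epochs gives the claim.
\end{proof}

\section{Computing the Controller}
\label{sec:computation}

A direct evaluation of \eqref{eq:dp} takes time exponential in $T$. General trajectory losses are hard for reasons unrelated to learning: with known fair binary disturbances, the problem already contains stochastic satisfiability, which is PSPACE-complete \cite{papadimitriou}. For a Markov plant with stage costs and $\cU=\cA^{T+1}$, the recursion reduces to ordinary dynamic programming on the state.

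Theorem~\ref{th:main} holds simultaneously for all operators, so approximations can be used without a new statistical analysis. Suppose that a network approximates each $V_{t+1}$ uniformly within $\nu$, and that the controller minimizes this approximation over $\cU(\xi_t)$. Then $\zeta\le2(T+1)\nu$, and \eqref{eq:certificate} and \eqref{eq:excess} apply. The network may have any size and may be trained on the same data. It must, however, be accurate at histories outside the data set. Its target values at such histories are determined by the model and \eqref{eq:dp}, so obtaining them takes computation but no additional samples.

\section{Conclusion}

For a known plant, a bounded loss, independent disturbances and a finite input alphabet, learning the best causal controller has the same worst-case sample complexity as learning the best open-loop sequence, up to a universal constant. In this setting, the complete parametrization of \cite{furieri} can be used without a statistical penalty for its expressiveness. For contracting plants with Lipschitz stage costs and bounded i.i.d.\ disturbances, a dimension-free guarantee extends to arbitrarily long horizons and degrades linearly with model error.

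Three questions remain. The first is which forms of temporal dependence preserve these rates. The second is the sharp dependence on the contraction time in Theorem~\ref{th:long}. The third is for which plants and losses gradient-based training can make the planning error small at moderate computational cost.

\appendix[Proof of Lemma~\ref{lem:moment}]

We use the following inequality of Bousquet, Klochkov and Zhivotovskiy \cite[Theorem~4]{bkz}, which sharpens \cite{feldman}. Let $z_1,\ldots,z_N$ be independent, and let $g_1,\ldots,g_N$ be functions of them. Suppose that, for each $i$,
\begin{itemize}
\item $|\E[g_i\,|\,z_i]|\le M$ almost surely;
\item $\E[g_i\,|\,z_j,\ j\ne i]=0$ almost surely;
\item changing one $z_j$ with $j\ne i$ changes $g_i$ by at most $\beta$.
\end{itemize}
Then, for all $q\ge2$,
\begin{equation}\label{eq:bkz}
\Big\|\sum_{i=1}^Ng_i\Big\|_{L^q}\le12\sqrt2\,qN\beta\lceil\log_2N\rceil+4M\sqrt{qN}.
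\end{equation}

If $\alpha=1$, the lemma follows from $|e|\le\tau$. Assume that $\alpha<1$, and note that $q\ge3\ln3\ln2>2$.

Let $V'$ solve \eqref{eq:bellman} after one sample is replaced by another point of $\cW$. Both solutions are $\tau$-Lipschitz, $\cW$ has diameter at most one, and $\cX$ is invariant. Therefore
\[
\sup_{\cX}|V-V'|\le(1-\alpha)\Big(\sup_{\cX}|V-V'|+\frac\tau N\Big),
\qquad\text{so}\qquad
\sup_{\cX}|V-V'|\le b:=\frac\tau{\alpha N}.
\]

Following the reduction in \cite{bkz}, let $V^{(i)}$ be the solution with $z_i$ replaced by an independent copy $z_i'$, and put
\[
g_i=\E_{z_i'}\Big[\int V^{(i)}(y+z)\,\cD'(dz)-V^{(i)}(y+z_i)\Big].
\]
Since $V^{(i)}$ does not depend on $z_i$, the conditional mean of $g_i$ given the other samples is zero. Since $y+\cW\subseteq\cX$, the other two hypotheses hold with $M=\tau$ and $\beta=2b$. For the same reason, $|e(y)-\frac1N\sum_ig_i|\le2b$. Inequality \eqref{eq:bkz} now gives
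\[
\|e(y)\|_{L^q}\le2b+24\sqrt2\,qb\lceil\log_2N\rceil+4\tau\sqrt{q/N}.
\]
For $N\ge3$ we have $\lceil\log_2N\rceil\le2\ln N$. By \eqref{eq:alpha}, it follows that $2b\le qb\lceil\log_2N\rceil\le6\tau\alpha$ and $q/N\le3\alpha^2$. Hence $\|e(y)\|_{L^q}\le C\tau\alpha$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{furieri} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate, ``Learning to boost the performance of stable nonlinear systems,'' arXiv:2405.00871, 2024.

\bibitem{economou} C.~G. Economou, M.~Morari, and B.~O. Palsson, ``Internal model control: Extension to nonlinear systems,'' \emph{Ind. Eng. Chem. Process Des. Dev.}, vol.~25, 1986.

\bibitem{revay} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

\bibitem{ng} A.~Y. Ng and M.~I. Jordan, ``PEGASUS: A policy search method for large MDPs and POMDPs,'' in \emph{Proc. Uncertainty in Artificial Intelligence}, 2000.

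\bibitem{boroujeni} M.~G. Boroujeni, C.~L. Galimberti, A.~Krause, and G.~Ferrari-Trecate, ``A PAC-Bayesian framework for optimal control with stability guarantees,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2024.

\bibitem{luo} Y.~Luo, Y.~Pu, J.~H. Manton, and J.~Zhu, ``A PAC-Bayes approach for controlling unknown linear discrete-time systems,'' arXiv:2605.10493, 2026.

\bibitem{herceg} D.~Herceg, ``PAC-Bayesian certificates for quadratic closed-loop control,'' arXiv:2606.28281, 2026.

\bibitem{shapiro} A.~Shapiro, ``On complexity of multistage stochastic programs,'' \emph{Oper. Res. Lett.}, vol.~34, 2006.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002.

\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol.~91, 2013.

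\bibitem{li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen, ``Breaking the sample size barrier in model-based reinforcement learning with a generative model,'' \emph{Oper. Res.}, vol.~72, 2024.

\bibitem{guo} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang, ``Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem,'' in \emph{Proc. Conf. Learning Theory}, 2021.

\bibitem{sinclair} S.~R. Sinclair \emph{et al.}, ``Hindsight learning for MDPs with exogenous inputs,'' in \emph{Proc. Int. Conf. Machine Learning}, 2023.

\bibitem{wan} J.~Wan, S.~R. Sinclair, D.~Shah, and M.~J. Wainwright, ``Exploiting exogenous structure for sample-efficient reinforcement learning,'' arXiv:2409.14557, 2024.

\bibitem{devroye} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{calafiore} G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.

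\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{zhou} Y.~Zhou, Y.~Song, and S.~Y\"uksel, ``Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs,'' arXiv:2410.14116, 2024.

\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{papadimitriou} C.~H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.}, vol.~31, 1985.

\bibitem{bkz} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. Conf. Learning Theory}, 2020.

\bibitem{feldman} V.~Feldman and J.~Vondr\'ak, ``High probability generalization bounds for uniformly stable algorithms with nearly optimal rate,'' in \emph{Proc. Conf. Learning Theory}, 2019.

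\end{thebibliography}
\end{document}
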